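\documentclass[11pt]{article}
\usepackage[a4paper,margin=3cm]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools,enumitem}

\newcommand{\R}{\mathbb R}
\newcommand{\X}{\mathbb X}
\newcommand{\M}{\mathcal M}
\newcommand{\reg}{\mathcal R}
\newcommand{\Ko}{\mathbf K}
\newcommand{\E}{\mathbf E}
\newcommand{\D}{\mathbf D}
\newcommand{\W}{\mathbf W}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclarePairedDelimiter{\abs}{\lvert}{\rvert}
\DeclarePairedDelimiter{\norm}{\lVert}{\rVert}
\DeclarePairedDelimiter{\ip}{\langle}{\rangle}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{cond}[theorem]{Condition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title{A Sharp Lower Bound for Sparse Augmented NETT\\ on Images of Bounded Variation}
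\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse augmented NETT (aNETT) regularizer is the $\ell^1$-norm of a learned code plus $c/2$ times the squared residual of an autoencoder. We determine how small it can be made, in the worst case, on two-dimensional images of bounded variation. For all weakly sequentially continuous networks with a nonexpansive decoder, whatever their width, depth or training, some binary image of perimeter at most $8$ has a regularizer value of order at least $(\log c)^{3/4}$. An explicit linear decoder with an elastic net encoder achieves this order on all images with values in $[0,1]$ and total variation at most $8$, whereas the Haar basis gives $\log c$. For exact continuous autoencoders of $N\times N$ images with a nonexpansive decoder, the best worst-case ratio of code norm to total variation has order $(\log N)^{3/4}$. In particular, no sparse aNETT regularizer on $L^2$ with a Lipschitz decoder is dominated by an affine function of the total variation. The lower bound comes from a fixed point argument that treats all scales at once.
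\end{abstract}

\section{Introduction}

In tomography and related imaging tasks, an image $x$ has to be estimated from data
\begin{equation}
 y^\delta=\Ko x+\eta^\delta ,
\end{equation}
where $\Ko$ is the forward operator and $\eta^\delta$ is noise. Variational methods add to the data misfit a regularizer that is small on the expected images. For images with edges, the classical choices are the total variation (TV) \cite{ROF} and the $\ell^1$-norm of wavelet coefficients. NETT \cite{NETT} replaces the fixed transform by a trained encoder $\E$.

Obmann, Nguyen, Schwab and Haltmeier \cite{aNETT} added a decoder $\D$ to this scheme. With the $\ell^1$-penalty used in their experiments, their aNETT regularizer is
\begin{equation}\label{eq:R}
 \reg(x)=\norm{\E(x)}_1+\frac c2\,\norm{x-\D(\E(x))}^2 .
\end{equation}
The decoder makes $\reg$ coercive \cite[Theorem~2.2]{aNETT}. The size of $\reg$ matters both in their theory and in their training. Their convergence result \cite[Theorem~2.9]{aNETT} covers data generated by images with $\reg(x)<\infty$. The loss of a clean image in their training problem \cite[(3.1)]{aNETT} is $\nu\reg(x)$ with $c=2/\nu$, apart from weight decay.

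\subsection{The cost of a decoder}

TV is named in \cite{aNETT} as one of the penalties that the encoder term can express. We ask whether this is compatible with the decoder: can any choice of networks make \eqref{eq:R} as small as TV? A normalization is needed, since one can shrink the codes and let the decoder expand them again. We therefore fix a Lipschitz constant for $\D$. This is our only addition to the network assumptions of \cite{aNETT}.

In two dimensions the question is a borderline one. Cohen, DeVore, Petrushev and Xu \cite{CDPX} proved that the Haar coefficients of an image of bounded variation lie in weak $\ell^1$. They can miss $\ell^1$ by a logarithm of the resolution, and this is the best earlier upper bound known to us. Curvelets remove the logarithm for piecewise $C^2$ images \cite{CD}, which form a much smaller class.

Lower bounds for continuous nonlinear encoders are usually derived from topological widths \cite{DHM,DKLT,Siegel}. These concern one code length $n$ at a time. An $\ell^1$-bounded code gives $n$-term approximations with error $O(n^{-1/2})$, and by \cite{CDPX} this rate does hold on the TV ball. A comparison of widths therefore yields only a constant lower bound. The same limitation applies to the single-scale hypercubes that Donoho \cite{Donoho} uses for dictionaries.

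\subsection{Main contributions}

We close the gap between the constant and the logarithm. Neither turns out to be the right order.

\begin{itemize}[topsep=0em,itemsep=0em]
\item We prove the lower bound $(\log c)^{3/4}$ for all weakly sequentially continuous networks with a nonexpansive decoder (Theorem~\ref{thm:main}). The main step produces a single image whose code is hard to truncate at all scales simultaneously (Proposition~\ref{prop:fix}).

\item We construct a linear decoder and an encoder that attain this order. The decoder is a weighted union of directional systems whose aspect ratios at frequency $2^j$ range from $1$ to $\sqrt j$.

\item We draw two consequences. For exact autoencoders of $N\times N$ images, the optimal loss against TV has order $(\log N)^{3/4}$ (Theorem~\ref{thm:pixel}). In the continuum, an exact autoencoder with a Lipschitz decoder gives $\reg=\infty$ on some binary image with a Lipschitz edge (Theorem~\ref{thm:infinite}).
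\end{itemize}

The exponent $3/4$ is familiar from the grid matching theorem of Leighton and Shor \cite{LS}; see also \cite{Tal,DW}. We borrow two geometric ideas from that work: edges perturbed with slope $J^{-1/2}$ on $J$ scales, and the decomposition of a curve into dyadic triangles. The square summability of the triangle heights is an elementary relative of Jones's theorem \cite{Jones}. Continuous thresholding goes back to the theory of widths \cite{DKLT}, and our frequency tiling is modelled on curvelets \cite{CD}. The matching theorems concern suprema of random sums, whereas our bounds are deterministic and do not depend on the number of code coordinates. The proofs below do not use those theorems.

\subsection{Outline}

Section~\ref{sec:analysis} states the main theorem and proves the lower bound. Section~\ref{sec:real} constructs the optimal networks. Section~\ref{sec:appl} treats pixel images and the domain of the regularizer, and discusses the assumptions. Section~\ref{sec:concl} concludes.

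\section{Mathematical analysis}\label{sec:analysis}

Let $\Omega=(0,1)^2$ and let $\X=L^2(\Omega)$ be real, with norm $\norm{\cdot}$. Images are extended by zero, and $\TV(x)$ is the total variation of the extension on $\R^2$. Our image class is
\[
 \M\coloneqq\{x\in\X: 0\le x\le 1,\ \TV(x)\le 8\}.
\]
The letter $C$ denotes positive absolute constants that may change from line to line.

\subsection{Assumptions and main result}

\begin{cond}[Networks]\label{cond}\hfill
\begin{enumerate}[label=(A\arabic*),topsep=0em,itemsep=0em]
\item $\Lambda$ is a finite or countable set.
\item $\E\colon\X\to\ell^2(\Lambda)$ and $\D\colon\ell^2(\Lambda)\to\X$ are weakly sequentially continuous.
\item $\D$ is $L$-Lipschitz.
\end{enumerate}
\end{cond}

The first two items are taken from \cite[Condition~2.1]{aNETT}. No bound on the Lipschitz constant of $\E$ is imposed.

\begin{theorem}[Optimal size of the sparse aNETT regularizer]\label{thm:main}
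Let $L,c,\rho>0$ satisfy $Lc\rho\ge4$, and put $B=(\rho/L)\,(\log(Lc\rho))^{3/4}$.
\begin{enumerate}[label=(\alph*),topsep=0em,itemsep=0em]
\item For all networks satisfying Condition~\ref{cond}, there is a binary image $x\in\M$ with $\reg(\rho x)\ge B/C$.
\item There are networks satisfying Condition~\ref{cond}, with $\D$ linear and $\E$ Lipschitz, such that $\reg(\rho x)\le CB$ for all $x\in\M$.
\end{enumerate}
\end{theorem}

Letting $\rho\to\infty$ in (a) shows that under Condition~\ref{cond} there are no constants $b_0,b_1$ with $\reg\le b_0+b_1\TV$ on $\X$.

It suffices to prove the theorem for $L=\rho=1$. Indeed, the networks $x\mapsto(L/\rho)\E(\rho x)$ and $\xi\mapsto\rho^{-1}\D(\rho\xi/L)$ have a nonexpansive decoder. With $Lc\rho$ in place of $c$, they define the regularizer $x\mapsto(L/\rho)\reg(\rho x)$, and this substitution is reversible.

\begin{example}[Haar decoder]\label{ex:haar}
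Let $\D$ be synthesis in the orthonormal Haar basis. The best encoder is soft thresholding, and a coefficient $a$ then contributes an amount of order $\min\{\abs a,ca^2\}$ to $\reg$. For $x\in\M$, the coefficients of level $j$ have modulus at most $2^{-j}$ and $\ell^1$-norm at most $C$. The indicator of $\{t<s\}$ has $2^j$ coefficients of modulus $2^{-j}/4$ on each level. Hence $\sup_\M\reg$ has order $\log c$.
\end{example}

\subsection{A family of binary images}

Let $\psi$ be the continuous piecewise affine function that vanishes outside $[0,1]$ and takes the values $0,-\frac12,1,-\frac12,0$ at the knots $0,\frac14,\frac12,\frac34,1$. It is orthogonal to affine functions, and $\int\psi^2=1/6$, $\int(\psi')^2=20$. For $j\ge1$ and $0\le i<4^j$ put $\psi_{j,i}(s)=\psi(4^js-i)$. Functions of a coarser level are affine on the support of $\psi_{j,i}$. Therefore the $\psi_{j,i}$ are mutually orthogonal, and so are their derivatives.

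Fix numbers $\beta_j\ge0$ with $\sum_j\beta_j^2\le1$. For $u$ in the compact product $U=\prod_{j\ge1}[-1,1]^{4^j}$ define
\begin{equation}\label{eq:family}
 g_u\coloneqq\frac12+\sum_{j\ge1}\beta_j4^{-j}\sum_i u_{j,i}\psi_{j,i},
 \qquad x_u(s,t)\coloneqq\mathbf 1_{\{t<g_u(s)\}} .
\end{equation}
Then $\abs{g_u-1/2}\le1/3$ and $\int(g_u')^2\le20$. Thus $\TV(x_u)\le3+\sqrt{21}<8$, so $x_u\in\M$. The map $u\mapsto x_u$ is continuous from $U$ to $\X$.

\begin{lemma}[Reading off one scale]\label{lem:read}
If $\beta_j>0$, there is a Lipschitz map $\pi_j\colon\X\to\R^{4^j}$ such that
\[
 \sum_i\abs{\pi_{j,i}(z)-u_{j,i}}\le18\,\beta_j^{-1}\,4^{2j}\,\norm{z-x_u}^2
 \qquad\text{for all } z\in\X,\ u\in U .
\]
\end{lemma}

\begin{proof}
Let $\chi(a)=3a^2-2a^3$ on $[0,1]$, extended by $0$ to the left and by $1$ to the right. This function is Lipschitz, and $\abs{\chi(a)-b}\le3(a-b)^2$ for $a\in\R$ and $b\in\{0,1\}$. Put
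\[
 \pi_{j,i}(z)\coloneqq6\,\beta_j^{-1}4^{2j}\int_\Omega\chi(z(s,t))\,\psi_{j,i}(s)\,ds\,dt .
\]
Orthogonality gives $\pi_{j,i}(x_u)=u_{j,i}$. The claim follows because $\chi(x_u)=x_u$ and $\sum_i\abs{\psi_{j,i}}\le1$.
\end{proof}

\subsection{The lower bound}

For $\xi\in\ell^2(\Lambda)$ let $\xi_1^*\ge\xi_2^*\ge\cdots$ be the decreasing rearrangement of $\abs\xi$, padded with zeros. Put $k_j=4^j/2$ and let $T_j\xi$ be the soft thresholding of $\xi$ at the level $\xi^*_{k_j}$. Then $T_j\xi$ has fewer than $k_j$ nonzero entries, and $T_j$ is continuous on each $\R^F$ with $F\subset\Lambda$ finite. The truncation error
\[
 \tau_j(\xi)\coloneqq\norm{\xi-T_j\xi}_2=\Bigl(\sum_{n\ge1}\min\{\xi^*_n,\xi^*_{k_j}\}^2\Bigr)^{1/2}
\]
does not increase when entries of $\xi$ are set to zero.

\begin{lemma}[Truncation errors]\label{lem:tail}
We have $\sum_{j\ge1}2^j\tau_j(\xi)\le8\norm\xi_1$.
\end{lemma}

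\begin{proof}
Splitting the indices $n$ at $k_{j+1},k_{j+2},\dots$ gives $\tau_j(\xi)^2\le\sum_{l\ge j}k_{l+1}(\xi^*_{k_l})^2$. Hence $\tau_j(\xi)\le\sqrt2\sum_{l\ge j}2^l\xi^*_{k_l}$, and so $\sum_j2^j\tau_j(\xi)\le2\sqrt2\sum_l4^l\xi^*_{k_l}$. On the other hand, with $k_0=0$,
\[
 \norm\xi_1\ge\sum_{l\ge1}(k_l-k_{l-1})\,\xi^*_{k_l}\ge\frac38\sum_{l\ge1}4^l\xi^*_{k_l}.
\]
Since $16\sqrt2/3<8$, the lemma follows.
\end{proof}

Each scale separately costs a code norm of order $\sqrt{\beta_j}$ somewhere in $U$. A network might try to pay for different scales on different images. The next result shows that continuity prevents this.

\begin{proposition}[One image for all scales]\label{prop:fix}
Let Condition~\ref{cond} hold with $L=1$. Let $I$ be a finite nonempty set of levels with $\beta_j>0$ for $j\in I$, and fix the blocks $u_j$, $j\notin I$, arbitrarily. Then the remaining blocks can be chosen such that
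\begin{equation}\label{eq:all}
 \norm{x_u-\D(\E(x_u))}+\tau_j(\E(x_u))\ge\tfrac19\,2^{-j}\sqrt{\beta_j}
 \qquad\text{for all } j\in I .
\end{equation}
For this choice,
\begin{equation}\label{eq:key}
 8\norm{\E(x_u)}_1+2^{1+\max I}\norm{x_u-\D(\E(x_u))}\ge\tfrac19\sum_{j\in I}\sqrt{\beta_j}\,.
\end{equation}
\end{proposition}

\begin{proof}
Let $U_I$ be the finite-dimensional cube of admissible $u$, and let $\epsilon>0$.

\emph{Reduction to finitely many coordinates.}
By compactness, there is an orthogonal projection $\Pi$ of finite rank with $\norm{x_u-\Pi x_u}\le\epsilon$ on $U_I$. Write $P_F$ for the coordinate projection onto $F\subset\Lambda$. We claim that some finite $F$ satisfies
\[
 \norm{\Pi\D(P_F\E(x_u))-\Pi\D(\E(x_u))}\le\epsilon\qquad\text{for all } u\in U_I .
\]
Otherwise there are finite sets $F_n\uparrow\Lambda$ and points $u^{n}\to u$ that violate this inequality. Both $\E(x_{u^n})$ and $P_{F_n}\E(x_{u^n})$ converge weakly to $\E(x_u)$. By (A2), their images under $\Pi\D$ converge in norm to the same limit, a contradiction.

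The map $\tilde\E=P_F\E$ is continuous with values in $\R^F$, the map $\tilde\D=\Pi\D$ is nonexpansive, and
\begin{equation}\label{eq:finite}
 \norm{x_u-\tilde\D(\tilde\E(x_u))}\le\norm{x_u-\D(\E(x_u))}+2\epsilon
 \qquad\text{on } U_I .
\end{equation}

\emph{General position.}
For $j\in I$ put $z_j(u)=\tilde\D(T_j\tilde\E(x_u))$ and $w_j(u)=\pi_j(z_j(u))$. These are continuous in $u$. The range of $w_j$ lies in a finite union of Lipschitz images of $\R^{k_j-1}$. Its projection onto any $k_j$ coordinates is therefore a Lebesgue null set. Consequently there is $p_j\in[-\frac12,\frac12]^{4^j}$ such that, for every $u$, the vectors $w_j(u)$ and $p_j$ agree in fewer than $k_j$ coordinates.

\emph{The fixed point.}
Define a continuous map of $U_I$ into itself by replacing each block $u_j$, $j\in I$, by $u_j-w_j(u)+p_j$ and clipping each coordinate to $[-1,1]$. By Brouwer's theorem it has a fixed point $u$. At this point,
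\[
 w_{j,i}(u)>p_{j,i}\ \Rightarrow\ u_{j,i}=-1,
 \qquad
 w_{j,i}(u)<p_{j,i}\ \Rightarrow\ u_{j,i}=1 .
\]
In both cases $\abs{w_{j,i}(u)-u_{j,i}}\ge1/2$. For each $j\in I$, one of the two cases occurs for more than $4^j/2$ indices $i$. Lemma~\ref{lem:read} now gives
\[
 \norm{z_j(u)-x_u}^2\ge\beta_j4^{-j}/72\qquad\text{for all } j\in I .
\]
By \eqref{eq:finite} and the monotonicity of $\tau_j$, we also have
\[
 \norm{z_j(u)-x_u}\le\norm{x_u-\D(\E(x_u))}+2\epsilon+\tau_j(\E(x_u)).
\]
Since $\sqrt{72}<9$ and $I$ is finite, \eqref{eq:all} follows if $\epsilon$ was chosen small enough. Multiplying by $2^j$, summing over $I$ and using Lemma~\ref{lem:tail} gives \eqref{eq:key}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Let $L=\rho=1$ and $J=\lfloor\log_4c\rfloor\ge1$. Take $I=\{1,\dots,J\}$, with $\beta_j=J^{-1/2}$ on $I$ and $\beta_j=0$ elsewhere. Proposition~\ref{prop:fix} gives a binary image $x\in\M$ with
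\begin{equation}\label{eq:34}
 8\norm{\E(x)}_1+2^{J+1}\norm{x-\D(\E(x))}\ge J^{3/4}/9 .
\end{equation}
As $2^J\le\sqrt c$, either $\norm{\E(x)}_1\ge J^{3/4}/144$ or $\sqrt c\,\norm{x-\D(\E(x))}\ge J^{3/4}/36$. In both cases $\reg(x)\ge J^{3/4}/C$.
\end{proof}

\section{Realization of the optimal order}\label{sec:real}

In this section we prove Theorem~\ref{thm:main}(b). We define the decoder through its adjoint $\W$ and show that $\norm{\W y}_\infty$ controls the pairing of $y$ with images of bounded variation. Duality then provides codes of small $\ell^1$-norm.

\subsection{The decoder}

Let $\varphi\colon\R^2\to[0,1]$ be smooth and radial, equal to $1$ for $\abs\omega\le1$ and to $0$ for $\abs\omega\ge2$. Let $S_J$ be the Fourier multiplier with symbol $\varphi(2^{-J}\omega)$. For $y\in\X$ put $y_0=S_0y$ and $y_j=S_jy-S_{j-1}y$ for $j\ge1$, and define
\[
 f_j(z)\coloneqq2^{-j}y_j(2^{-j}z).
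\]
Then $\sum_j\norm{f_j}_{L^2}^2=\sum_j\norm{y_j}_{L^2}^2\le\norm y^2$. For $j\ge1$, the Fourier transform $\hat f_j$ is supported in the annulus $1/2\le\abs\omega\le2$.

Let $A_0=1$ and $A_j=2^{\lfloor\log_4j\rfloor}$ for $j\ge1$, so that $\sqrt j/2<A_j\le\sqrt j$. For $r\in\{1,2,4,\dots\}$ and $0\le k<r$, let $e_{r,k}$ be the unit vector of angle $\pi k/r$ and put
\[
 \Theta_{r,k}\coloneqq\{\omega:\ \abs{\omega\cdot e_{r,k}}\le16/r,\ \abs{\omega\cdot e_{r,k}^\perp}\le16\}.
\]
Let $(h_{r,k,m})_{m\in\mathbb Z^2}$ be the orthonormal basis of exponentials of $L^2(\Theta_{r,k})$, extended by zero. Consider the coefficients
\begin{equation}\label{eq:coef}
 (r/A_j)^{1/4}\,\ip{\hat f_j,h_{r,k,m}},
 \qquad j\ge0,\quad r\in\{1,2,4,\dots,A_j\},\quad 0\le k<r,\quad m\in\mathbb Z^2 .
\end{equation}
For fixed $r$, a point with $\abs\omega\ge1/2$ lies in at most $C$ of the rectangles $\Theta_{r,k}$. Also, the sum of $(r/A_j)^{1/2}$ over dyadic $r\le A_j$ is at most $C$. The squared moduli of \eqref{eq:coef} therefore sum to at most $C\norm y^2$.

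We list the real and imaginary parts of \eqref{eq:coef} and divide by an absolute constant. This defines a linear map $\W\colon\X\to\ell^2(\Lambda)$ with $\norm\W\le1$, and our decoder is
\[
 \D\coloneqq\W^* .
\]
Let $\Lambda_J$ be the set of indices with $j\le J$, and let $\W_J=P_{\Lambda_J}\W$. The operator $\W_J$ is compact. Indeed, it factors through the restriction of $\hat y$ to a bounded disc, which is a Hilbert--Schmidt operator on $L^2(\Omega)$.

\subsection{Estimates on segments and curves}

In this subsection, $J\ge1$ and $y\in\X$ satisfies $\norm{\W_Jy}_\infty\le1$. For $j\ge1$ let $v_j=\nabla\Delta^{-1}y_j$. This is a smooth real vector field with divergence $y_j$.

\begin{lemma}[Segments]\label{lem:seg}
We have $\norm{y_0}_\infty\le C$. For $1\le j\le J$ and each line segment $S$ of length $\abs S\le A_j2^{-j}$,
\[
 \Bigl|\int_Sy_j\,ds\Bigr|+2^j\Bigl|\int_Sv_j\,ds\Bigr|\le C\,(A_j2^j\abs S)^{1/4}.
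\]
\end{lemma}

\begin{proof}
Write $A=A_j$. Let $b$ and $\vartheta$ be fixed smooth functions with compact support in $\{\abs\omega<3\}$ and in $(-4,4)$, respectively. We first show that
\begin{equation}\label{eq:bump}
 \Bigl|\int\hat f_j(\omega)\,b(\omega)\,\vartheta(r\,\omega\cdot e)\,e^{ip\cdot\omega}\,d\omega\Bigr|\le C\,r^{-3/4}A^{1/4}
\end{equation}
for $0\le j\le J$, dyadic $r\le A$, all unit vectors $e$ and all $p\in\R^2$.

Choose $k$ such that $e$ or $-e$ is within distance $\pi/(2r)$ of $e_{r,k}$. In the coordinates $(r\,\omega\cdot e_{r,k},\ \omega\cdot e_{r,k}^\perp)$, the rectangle $\Theta_{r,k}$ is the square $[-16,16]^2$. In these coordinates, $b(\omega)\vartheta(r\,\omega\cdot e)$ is supported in $[-9,9]^2$, and its derivatives of each order are bounded uniformly in $r$ and $e$. Its Fourier transform is thus bounded by $C(1+\abs{\,\cdot\,})^{-3}$. A modulation only translates this transform. Hence the Fourier series on the square of any modulation of this function has absolute sum at most $C$.

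Since $\abs{h_{r,k,m}}=\sqrt r/32$ on $\Theta_{r,k}$, the factor multiplying $\hat f_j$ in \eqref{eq:bump} equals $\sum_m\gamma_m\overline{h_{r,k,m}}$ with $\sum_m\abs{\gamma_m}\le Cr^{-1/2}$. By assumption, $\abs{\ip{\hat f_j,h_{r,k,m}}}\le C(A/r)^{1/4}$. This proves \eqref{eq:bump}. The case $j=0$, with $b$ and $\vartheta$ equal to $1$ on the relevant frequencies, gives $\norm{y_0}_\infty\le C$.

Now let $j\ge1$. Write $2^jS=\{p+se:0\le s\le a\}$, where $a=2^j\abs S\le A$, and put $\zeta=\omega\cdot e$. By rescaling and Fourier inversion, the quantities to be estimated are constant multiples of
\begin{equation}\label{eq:segint}
 \int\hat f_j(\omega)\,b(\omega)\,e^{ip\cdot\omega}\int_0^ae^{is\zeta}\,ds\,d\omega ,
\end{equation}
where $b$ agrees on the annulus with $1$ or with a component of $\omega/\abs\omega^2$.

Let $\vartheta_0\in C_c^\infty(-4,4)$ equal $1$ on $[-2,2]$, and put $\vartheta_1(t)=(\vartheta_0(t)-\vartheta_0(2t))/t$. This function also belongs to $C_c^\infty(-4,4)$. Let $r_0\le A$ be the least power of two with $r_0\ge\max\{a,1\}$. For $\abs\zeta\le2$, telescoping gives
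\[
 \int_0^ae^{is\zeta}ds=\vartheta_0(r_0\zeta)\int_0^ae^{is\zeta}ds
 -i\,(e^{ia\zeta}-1)\sum_{r<r_0}r\,\vartheta_1(r\zeta),
\]
where $r$ runs over $1,2,4,\dots$. Every $r$ in this sum is smaller than $a$. Applying \eqref{eq:bump} to each term bounds \eqref{eq:segint} by
\[
 CA^{1/4}\Bigl(a\,r_0^{-3/4}+\sum_{r<r_0}r^{1/4}\Bigr)\le C\,(Aa)^{1/4}.\qedhere
\]
\end{proof}

For a closed Lipschitz curve $\gamma$, denote the flux of $v_j$ through $\gamma$ by
\[
 \Phi_j(\gamma)\coloneqq\int\det\bigl(v_j(\gamma(s)),\gamma'(s)\bigr)\,ds .
\]

\begin{lemma}[Closed curves]\label{lem:curve}
If $\gamma$ has length $\sigma$, then $\sum_{j=1}^J\abs{\Phi_j(\gamma)}\le CJ^{3/4}\sigma$.
\end{lemma}

\begin{proof}
Parametrize $\gamma$ by arc length and put $\sigma_n=2^{-n}\sigma$. Let $\gamma_n$ be the piecewise affine interpolant of $\gamma$ at the multiples of $\sigma_n$. Then $\gamma_0$ is constant, $\gamma_n\to\gamma$ uniformly, and $\gamma_n'\to\gamma'$ in $L^2$. In particular, $\Phi_j(\gamma_n)\to\Phi_j(\gamma)$.

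Passing from $\gamma_n$ to $\gamma_{n+1}$ replaces each side by two sides and so creates $2^n$ triangles $T$. Let $d_T$ be the distance from the new vertex to the midpoint of the old side, and put $H_n=\sum_Td_T$. Then $\norm{\gamma_{n+1}'-\gamma_n'}_{L^1}=2H_n$. The differences $\gamma_{n+1}'-\gamma_n'$ are orthogonal in $L^2(0,\sigma)$ and sum to $\gamma'$. The Cauchy--Schwarz inequality therefore gives
\begin{equation}\label{eq:H}
 \sum_{n\ge0}H_n^2\le\frac\sigma4\sum_{n\ge0}\norm{\gamma_{n+1}'-\gamma_n'}_{L^2}^2=\frac{\sigma^2}4 .
\end{equation}

Fix $j$, and let $n_j$ be the least $n\ge0$ with $\sigma_n\le A_j2^{-j}$. If $n_j=0$, then $\Phi_j(\gamma_{n_j})=0$. Otherwise $\gamma_{n_j}$ has at most $2^{j+1}\sigma/A_j$ sides, and by Lemma~\ref{lem:seg} the flux through each of them is at most $C2^{-j}A_j^{1/2}$. In both cases,
\[
 \abs{\Phi_j(\gamma_{n_j})}\le C\sigma A_j^{-1/2}.
\]

For $n\ge n_j$, the divergence theorem expresses $\Phi_j(\gamma_{n+1})-\Phi_j(\gamma_n)$ as a signed sum of the integrals $\int_Ty_j$. Slice each nondegenerate triangle parallel to its old side. The slices have length at most $\sigma_n$, and the height is at most $d_T$. By Lemma~\ref{lem:seg}, $\abs{\int_Ty_j}\le Cd_T(A_j2^j\sigma_n)^{1/4}$. Altogether,
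\[
 \abs{\Phi_j(\gamma)}\le C\sigma A_j^{-1/2}+CA_j^{1/2}\sum_{n\ge0}q_{jn}H_n,
 \qquad
 q_{jn}\coloneqq\Bigl(\frac{2^j\sigma_n}{A_j}\Bigr)^{1/4}\mathbf 1_{\{2^j\sigma_n\le A_j\}} .
\]
The row sums of $(q_{jn})$ are bounded by a geometric series. So are the column sums, because $2^j/A_j$ is a power of two and takes each value at most twice. By Schur's test, $(q_{jn})$ has norm at most $C$ on $\ell^2$. With \eqref{eq:H} we obtain
\[
 \sum_{j=1}^J\abs{\Phi_j(\gamma)}
 \le C\sigma\sum_{j=1}^JA_j^{-1/2}+C\sigma\Bigl(\sum_{j=1}^JA_j\Bigr)^{1/2}
 \le CJ^{3/4}\sigma .\qedhere
\]
\end{proof}

The last line explains the choice $A_j\approx\sqrt j$. Longer atoms make the straight parts of an edge cheaper and its bends more expensive, and this choice balances the two costs.

\subsection{The encoder}

\begin{proposition}[Codes of small norm]\label{prop:code}
Let $x\in\X$ have finite total variation and let $J\ge1$. There is $\xi$ supported in $\Lambda_J$ with
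\[
 \D\xi=(S_Jx)|_\Omega,\qquad\norm\xi_1\le CJ^{3/4}\TV(x).
\]
Moreover, $\norm{x-\D\xi}_{L^1}\le C2^{-J}\TV(x)$ and $\norm{x-\D\xi}_\infty\le C\norm x_\infty$.
\end{proposition}

\begin{proof}
Let $\norm{\W_Jy}_\infty\le1$, and let $\tilde x\in C_c^\infty(\R^2)$ be a mollification of $x$, so that $\TV(\tilde x)\le\TV(x)$. By Sard's theorem, almost every level set of $\tilde x$ is a finite union of smooth closed curves. We have $\ip{\tilde x,y_j}=-\int\nabla\tilde x\cdot v_j$. The coarea formula and Lemma~\ref{lem:curve} therefore give
\[
 \sum_{j=1}^J\abs{\ip{\tilde x,y_j}}\le CJ^{3/4}\TV(x),
\]
and this bound passes to $x$ in the limit. Also $\abs{\ip{x,y_0}}\le C\norm x_{L^1}\le C\TV(x)$, since $x$ is supported in the unit square. As $\ip{S_Jx,y}=\sum_{j=0}^J\ip{x,y_j}$, homogeneity yields
\[
 \abs{\ip{S_Jx,y}}\le CJ^{3/4}\TV(x)\,\norm{\W_Jy}_\infty\qquad\text{for all } y\in\X .
\]
The image under $\D$ of the unit ball of $\ell^1(\Lambda_J)$ is convex and weakly compact, and its support function is $y\mapsto\norm{\W_Jy}_\infty$. The Hahn--Banach separation theorem provides $\xi$.

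Finally, $S_J$ is convolution with a Schwartz function of integral one, rescaled to width $2^{-J}$. This gives the two residual bounds, using $\norm{x(\cdot+h)-x}_{L^1}\le\abs h\TV(x)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
Let $L=\rho=1$ and $J=\lceil\log_2c\rceil$. Define the elastic net encoder
\[
 \E(x)\coloneqq\argmin_{\xi\in\ell^2(\Lambda_J)}\ \norm\xi_1+\frac c2\norm{x-\D\xi}^2+\frac1J\norm\xi_2^2 .
\]
The objective is proper, lower semicontinuous and strongly convex with modulus $2/J$. Up to a term independent of $\xi$, it depends on $x$ only through $-c\ip{\W_Jx,\xi}$. Hence
\[
 \norm{\E(x)-\E(x')}_2\le\tfrac12cJ\,\norm{\W_J(x-x')}_2 .
\]
Since $\W_J$ is compact, $\E$ is Lipschitz and weakly sequentially continuous. The decoder is linear with norm at most one, so Condition~\ref{cond} holds.

For $x\in\M$, the code $\xi$ from Proposition~\ref{prop:code} satisfies $\norm\xi_2\le\norm\xi_1\le CJ^{3/4}$ and $\norm{x-\D\xi}^2\le C2^{-J}\le C/c$. Using it as a competitor gives $\reg(x)\le CJ^{3/4}+C+CJ^{1/2}\le CJ^{3/4}$.
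\end{proof}

\section{Application to pixel images and CT}\label{sec:appl}

\subsection{Discretization}

The experiments in \cite{aNETT} use $N\times N$ images and a finite set $\Lambda$. Let $\X_N\subset\X$ consist of the functions that are constant on the $N^2$ pixels. On $\X_N$, the $L^2$-norm is $1/N$ times the Euclidean norm of the pixel values. Likewise, $\TV$ is $1/N$ times the sum of the absolute differences of neighbouring pixels, with zero boundary values. The following quantity is therefore the same in either normalization:
\[
 \kappa_N\coloneqq\inf\ \Lip(\D)\sup_{0\ne x\in\X_N}\frac{\norm{\E(x)}_1}{\TV(x)} .
\]
The infimum runs over finite sets $\Lambda$ of any size, continuous $\E\colon\X_N\to\R^\Lambda$ and Lipschitz $\D\colon\R^\Lambda\to\X_N$ with $\D\circ\E=\mathrm{Id}$.

\begin{theorem}[Exact autoencoders of pixel images]\label{thm:pixel}
For $N\ge2$,
\[
 C^{-1}(\log N)^{3/4}\le\kappa_N\le C(\log N)^{3/4}.
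\]
The upper bound is achieved with a linear decoder.
\end{theorem}

\begin{proof}
Let $\Pi_N$ denote averaging over pixels. Comparing $x$ with its translates by one pixel gives $\TV(\Pi_Nx)\le2\TV(x)$. For $x\in\M$, Poincar\'e's inequality on each pixel gives $\norm{x-\Pi_Nx}^2\le\norm{x-\Pi_Nx}_{L^1}\le C/N$.

For the lower bound, rescale so that $\Lip(\D)=1$, and suppose that the supremum $\kappa$ in the definition is finite. Then $\E(0)=0$ by continuity, so $\norm x\le\norm{\E(x)}_1$. A single pixel shows that $\kappa\ge1/4$, which settles bounded $N$. For $N\ge4$, the pair $(\E\circ\Pi_N,\D)$ satisfies Condition~\ref{cond}. Inequality \eqref{eq:34} with $J=\lfloor\log_4N\rfloor$ gives $128\kappa+C\ge J^{3/4}/9$, which settles large $N$.

For the upper bound, let $J=\lceil\log_2N\rceil$. Use the decoder $\Pi_N\W^*$ together with the orthonormal pixel basis. The combined operator has norm at most $\sqrt2$. For $x\in\X_N$, take $\xi$ from Proposition~\ref{prop:code}. The pixel basis coefficients of $x-\Pi_N\W^*\xi$ have $\ell^1$-norm at most $N\norm{x-\W^*\xi}_{L^1}\le C\TV(x)$. Thus every $x\in\X_N$ has an exact code of $\ell^1$-norm at most $CJ^{3/4}\TV(x)$.

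The unit ball of $\TV$ in $\X_N$ is a polytope. Truncate the code of each vertex to a large finite set and move the small error into the pixel basis. By convexity, a finite subdictionary $\D$ then satisfies the same bound, with a larger $C$. Finally, let $\E(x)$ minimize $\norm\xi_1^2+\norm\xi_2^2$ subject to $\D\xi=x$. The objective is continuous, coercive and strictly convex, and $\D$ is a linear surjection in finite dimensions. Hence $\E$ is continuous. Its $\ell^1$-norm is at most $\sqrt2$ times that of any exact code.
\end{proof}

\subsection{Images outside the domain of the regularizer}

In the continuum, exact reconstruction forces infinite values of $\reg$. Take $\beta_j=1/(2j^2)$ in \eqref{eq:family}. Then $\abs{g_u'}\le6\sum_j\beta_j<5$, so each $x_u$ is the indicator of the subgraph of a $5$-Lipschitz function.

\begin{theorem}[Lipschitz edges of infinite cost]\label{thm:infinite}
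Let Condition~\ref{cond} hold and suppose that $\D(\E(x_u))=x_u$ for all $u\in U$. Then $\reg(x_u)=\infty$ for all $u$ in a dense $G_\delta$ subset of $U$.
\end{theorem}

\begin{proof}
We may assume $L=1$. By (A2) and Fatou's lemma, the sets $U_n=\{u:\norm{\E(x_u)}_1\le n\}$ are closed. Suppose that one of them has an interior point. Then it contains all $u$ with certain prescribed blocks $u_1,\dots,u_{j_0}$. Applying \eqref{eq:key} with $I=\{j_0+1,\dots,J\}$ gives
\[
 8n\ge\frac1{9\sqrt2}\sum_{j_0<j\le J}\frac1j\qquad\text{for every } J>j_0,
\]
which is impossible. Baire's theorem completes the proof.
\end{proof}

Let $\Ko$ be bounded, linear and injective, for example the Radon transform with complete data. For an image $x_u$ of infinite cost, $\Ko x_u\notin\Ko(\dom\reg)$. Such data are not covered by \cite[Theorem~2.9]{aNETT}. Moreover, every sequence of reconstructions with $\Ko x_n\to\Ko x_u$ has $\reg(x_n)\to\infty$. Otherwise coercivity and injectivity would give a subsequence that converges weakly to $x_u$ with bounded values of $\reg$, contradicting lower semicontinuity.

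\subsection{Discussion}

Continuity of the encoder cannot be dropped. The set $\M$ is compact in $\X$ and has diameter at most one. Encode each image by the coordinate vector that labels its nearest point in a finite $c^{-1/2}$-net of $\M$. These codes have mutual distance $\sqrt2$, so Kirszbraun's theorem gives a nonexpansive decoder. Then $\reg\le3/2$ on $\M$ for every $c$.

Among the penalties $\sum_\lambda\abs{\xi_\lambda}^q$ with $q\in[1,2]$ considered in \cite{aNETT}, the obstruction occurs only for $q=1$. For $q>1$, the bounds in Example~\ref{ex:haar} show that the Haar codes of $\M$ are bounded in $\ell^q$. Weights bounded away from zero affect the lower bound only by a constant factor.

Our results concern the worst-case value of the regularizer on an image class. They do not give lower bounds for the reconstruction error or for the loss on a finite training set.

\section{Conclusion}\label{sec:concl}

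The decoder that gives aNETT its coercivity has a cost when it is required to be Lipschitz. On images of bounded variation, the $\ell^1$-norm of a continuous code must then exceed the total variation, in the worst case, by the power $3/4$ of the logarithm of the resolution. A suitable autoencoder does improve on the Haar basis, by the power $1/4$ of that logarithm. A linear decoder already achieves this gain, and no nonlinear decoder improves on it by more than a constant factor. We do not know whether the optimal order can also be reached with a linear encoder.

\end{document}
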